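# Path Tracking at the Friction Limit: An Order-Sharp Law Relating Preview, Grip Reserve, and Accuracy for a Balanced Bicycle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motion planners often treat a car as a point mass with bounded acceleration and leave a lateral controller to follow the result. This paper determines, up to constant factors, how accurately that can be done when the tires saturate. We use the small-angle bicycle model with commanded front force, equal grip on both axles, unit dynamic index, and speed bounded below. The rear tire curve is known and has a peak of order $n>1$ at slip angle $\sigma$. Suppose the path leaves a fraction $\epsilon\le 1/2$ of the grip unused and is previewed for a normalized time $T$. Then the smallest worst-case lateral error attainable without passing the rear force peak is of order

$$L\sigma\left(1+\frac{1}{\epsilon(1+T)^p}\right),\qquad p=\frac{2(n+1)}{n-1},$$

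where $L$ is the wheelbase. The lower bound applies to every deterministic controller at each constant speed. The matching controller tolerates normalized speed variation, grip variation, and model errors up to a constant multiple of $\epsilon$. With no reserve, no finite preview guarantees a bounded error. In contrast, at constant speed and without perturbations, every fully known path within the grip limit admits a motion with error $O(L\sigma)$.

**Index Terms:** Lateral control, tire saturation, preview control, fundamental limits, autonomous driving.

## I. Introduction

Autonomous vehicles commonly separate motion planning from path tracking. The planner chooses a path and a speed profile that respect the available friction, and the lateral controller steers along the result. For this division to be safe, three quantities must be chosen together: the grip that the planner leaves unused, the time for which it commits to its plan, and the clearance that it keeps from obstacles. This paper determines how they constrain one another.

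### A. Related Work and Motivation

Li et al. [1] derived a tracking error model for varying speed and applied feedback linearization to the lateral error. They gave conditions for input-to-state stability of the remaining yaw dynamics and proposed two robust controllers intended to make the ultimate error arbitrarily small. The framework has since been applied to platoons [2]. It uses linear tires, so unlimited force is available.

With saturating tires, the yaw dynamics becomes the main obstacle. Front steering can make one point of the body behave as a point mass [3], [4], which is useful for planning [5]. The remaining yaw motion, however, is poorly damped at high speed. Tracking near the limit has been studied through numerical comparisons [6], envelope-constrained predictive control [7], and linear preview control about cornering equilibria [8]. Tracking error bounds can be computed numerically for a given planner and vehicle [9]. A recent analytical margin [10] is a leading-order estimate that excludes saturation.

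The closest theory of preview is due to Liu and Ozay [11]. For constrained linear systems satisfying stabilizability and interiority assumptions, they prove that the gap between the safe sets for finite and infinite preview decays exponentially. Our problem is nonlinear, and we require estimates that are uniform as the reserve vanishes. To our knowledge, no earlier work gives matching bounds for it.

### B. Proposed Framework and Contributions

We pose path tracking as a minimax problem over all controllers and all paths with a given grip reserve. All results concern the balanced small-angle model of Section II.

The mechanism is as follows. When the normalized rear slip is a distance $x$ below its peak, the rear axle lacks a force of order $x^n$. The front axle has only this same surplus with which to rotate the car toward the peak. Closing the gap takes a time of order $x^{-(n-1)/2}$ and costs a lateral velocity of order $x^{(n+1)/2}$. A preview $T$ therefore leaves a velocity loss of order $T^{-p/2}$ that cannot be anticipated. The reserve removes this loss over a distance of order $T^{-p}/\epsilon$.

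The contributions are:

1) A lower bound on the worst-case error of every deterministic controller, valid at each constant speed.

2) A feedback controller that attains this bound up to a constant factor. It respects the force and slip limits and tolerates perturbations proportional to the reserve.

3) The resulting preview requirement. An error of order $L\sigma$ needs a preview of order $\epsilon^{-1/4}$ for a brush tire and $\epsilon^{-1/6}$ for a parabolic force peak.

4) A construction, for constant speed and a fully known path, that achieves error $O(L\sigma)$ with no reserve.

### C. Organization of the Paper

Section II gives the model. Section III studies the internal dynamics and proves the lower bound. Section IV constructs the controller. Section V states the resulting law and treats full preview, and Section VI concludes.

## II. Bicycle Model and Tracking Error Model

### A. Bicycle model

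Let $m$ be the mass and $I_z$ the yaw inertia. Let $a,b$ be the distances from the center of gravity to the front and rear axles, and put $L=a+b$. With longitudinal speed $v>0$, lateral speed $v_y$, yaw rate $r$, and rear slip angle $\alpha_r$,

$$m(\dot v_y+vr)=F_f+F_r,\qquad I_z\dot r=aF_f-bF_r,\qquad \alpha_r=-\frac{v_y-br}{v}.$$

**Assumption 1 (balanced vehicle).** The dynamic index is one, that is, $I_z=mab$. Both axles have the same lateral acceleration capacity $M(t)>0$, called the grip:

$$F_f=\frac{mb}{L}Mu,\qquad F_r=\frac{ma}{L}M\,\Phi(\alpha_r/\sigma),\qquad |u|\le1 .$$

The front force $u$ is the control input, realized through steering as in [4].

**Assumption 2 (tire curve).** The function $\Phi\in C^1[-1,1]$ is odd, with $\Phi(1)=1$. For some $n>1$ and $c_1,c_2>0$,

$$c_1(1-|\alpha|)^{n-1}\le\Phi'(\alpha)\le c_2(1-|\alpha|)^{n-1}.$$

*Remark 1.* The brush tire [12] has $\Phi(\alpha)=1-(1-\alpha)^3$ on $[0,1]$, so $n=3$. A nondegenerate smooth peak has $n=2$. The Lincoln MKZ data in [1] satisfy $I_z=mab$ to four digits.

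### B. Normalized tracking error model

Let $e_r$ be the lateral error of the rear axle, $\tilde\theta$ the heading error, and $\kappa$ the path curvature, which may vary arbitrarily. The small-angle kinematics are $\dot e_r=v(\tilde\theta-\alpha_r)$ and $\dot{\tilde\theta}=r-v\kappa$. Assumption 1 gives

$$L\dot r=M(u-\Phi),\qquad \frac{d}{dt}(v\alpha_r)=vr-M\Phi,\qquad \ddot e_r=M\Phi-v^2\kappa+\dot v\Big(\alpha_r+\frac{\dot e_r}{v}\Big).$$

Put $t_*=\sqrt{L\sigma/M}$ and define

$$\alpha=\frac{\alpha_r}{\sigma},\quad \rho=\frac{rt_*}{\sigma},\quad e=\frac{e_r}{L\sigma},\quad d=\frac{v^2\kappa}{M},\quad \nu=\frac{L}{vt_*},\quad \vartheta=\frac{\sigma\dot v}{M},\quad \chi=\dot t_* .$$

From now on, $t$ and dots refer to the normalized time $\int dt/t_*$. The model becomes

$$\dot\alpha=\rho-\nu\Phi(\alpha)+\omega_1,\qquad \dot\rho=u-\Phi(\alpha)+\omega_2,\qquad \ddot e=\Phi(\alpha)-d+\omega_3. \tag{1}$$

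Longitudinal motion and grip variation contribute

$$\omega_1=-\nu\vartheta\alpha,\quad \omega_2=\chi\rho,\quad \omega_3=\vartheta\alpha+(\nu\vartheta+\chi)\dot e,\quad \dot\nu=-\nu(\nu\vartheta+\chi). \tag{2}$$

We also allow the $\omega_i$ to contain unknown forces and model errors.

**Assumption 3 (perturbation level $\delta$).** Along the motion, $0<\nu\le\bar\nu$, $|\dot\nu|\le\delta$, and $|\omega_i|\le\delta(1+|\rho|+|\dot e|)$.

*Remark 2.* The condition $\nu\le\bar\nu$ bounds the speed from below only. The terms (2) satisfy Assumption 3 when $|\vartheta|$ and $|\chi|$ are at most a small multiple of $\delta$. The acceleration enters $\vartheta$ multiplied by the small angle $\sigma$, and no jerk bound is needed when $M$ is constant.

### C. Tracking problem

Fix a reserve $\epsilon\in[0,1/2]$ and a preview $T\ge0$. A measurable demand $d$ is *admissible* if $|d|\le1-\epsilon$ and $d(t)=0$ for $t\le T$. The vehicle starts at $t=0$ with $\alpha=\rho=e=\dot e=0$.

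A controller is any deterministic rule that knows $\Phi$ and computes $u(t)$ from the history of the state and of $\nu$, and from $d$ up to time $t+T$. Let $E_\delta(\epsilon,T)$ be the infimum of the numbers $E$ for which some controller ensures

$$|u(t)|\le1,\qquad|\alpha(t)|\le1,\qquad|e(t)|\le E\qquad(t\ge0)$$

for all admissible demands and all speeds and perturbations satisfying Assumption 3.

Throughout, $c$ and $C$ denote positive constants that depend only on $n,c_1,c_2,\bar\nu$ and may change from line to line. The symbol $\asymp$ means equality up to such factors. We write

$$p=\frac{2(n+1)}{n-1},\qquad \mathcal E(\epsilon,T)=1+\frac1{\epsilon(1+T)^p},\qquad h(x)=1-\Phi(1-x).$$

The rear force deficit $h$ is increasing, and Assumption 2 gives

$$h(x)\asymp x^n,\qquad 0\le h'(x)\le c_2x^{n-1}\qquad(0\le x\le2). \tag{3}$$

## III. Internal Dynamics Analysis and a Lower Bound

In this section, $\nu$ is constant and $\omega_i=0$.

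### A. Exact tracking

We first show why exact regulation of the lateral error does not solve the problem. Consider the body point a distance $\lambda L$ ahead of the rear axle, where $0<\lambda\le1$. The center of gravity has $\lambda=b/L$. With $d$ evaluated at this point's projection on the path, its error obeys $\ddot e_\lambda=(1-\lambda)\Phi(\alpha)+\lambda u-d$. Imposing $e_\lambda\equiv0$ leaves the internal dynamics

$$\dot\alpha=\rho-\nu\Phi(\alpha),\qquad\lambda\dot\rho=d-\Phi(\alpha). \tag{4}$$

The following statement quantifies the familiar loss of yaw damping [3], [4].

**Proposition 1.** There is a constant $C_\lambda$ such that, for each $\nu\le1$, some demand with $|d|\le C_\lambda\nu$ drives the solution of (4) from the origin out of the region $|\alpha|\le1$.

*Proof.* Extend $\Phi$ by $\pm1$. Take $\alpha=\nu t^2/4$ on $[0,1]$, and continue it by $\lambda\ddot\alpha+\Phi(\alpha)=\lambda\nu\dot\alpha$. For $t\ge1$, the energy $W=\lambda\dot\alpha^2/2+\int_0^\alpha\Phi$ is positive and satisfies $\dot W=\lambda\nu\dot\alpha^2$.

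While $|\alpha|\le1$, each monotone stretch starts with $W\le2$ and adds at most $2\lambda\nu\max|\dot\alpha|$ to $W$. Hence $|\dot\alpha|$ is bounded in terms of $\lambda$. If $|\alpha|\le1$ held forever, LaSalle's principle applied to $-W$ would force convergence to the origin. This contradicts $W\ge W(1)>0$.

Now set $d=\Phi(\alpha)+\lambda(\ddot\alpha+\nu\Phi'(\alpha)\dot\alpha)$ until just after the exit. Then $|d|\le C_\lambda\nu$, and by uniqueness (4) reproduces $\alpha$. ∎

Exact tracking can therefore push the rear tire past its peak on paths that use only a fraction $O(1/v)$ of the grip.

### B. Lower bound for arbitrary controllers

**Proposition 2.** Let $0<\epsilon\le1/2$, and fix $\nu\in(0,\bar\nu]$. If a controller with preview $T$ ensures $|u|\le1+\epsilon$, $|\alpha|\le1$, and $|e|\le E$ for every admissible demand, then $E\ge c\,\mathcal E(\epsilon,T)$.

*Proof.* **Step 0: $E\ge c$.** We have $|\dot\rho|\le3$ and $|\int_t^{t+1}\rho|\le2+\bar\nu$. Thus $|\rho|\le C$, and $\Phi(\alpha(t))$ is $C$-Lipschitz. Let $d$ jump from $0$ to $1/2$ at time $T+1$. On an interval of length $c$ on one side of the jump, $\ddot e$ has constant sign and magnitude at least $1/8$. Hence $E\ge c$.

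For the remaining steps, put $x=1-\alpha$ and $\zeta=\nu-\rho$. Then

$$\dot x=\zeta-\nu h(x),\qquad\dot\zeta\ge-h(x)-\epsilon,\qquad\ddot e=1-d-h(x). \tag{5}$$

For small $X>0$, define $\ell=X^{-(n-1)/2}$ and $\eta=2h(X)$. By (3),

$$\eta\ell^2\asymp X,\qquad\eta\ell\asymp\ell^{-p/2}. \tag{6}$$

There are also constants $\Lambda\ge1$ and $X_0\le1/\Lambda$ such that $\eta\le1$ and $h(\Lambda X)\ge2\eta$ whenever $X\le X_0$. Steps 1–3 assume $X\le X_0$ and $\epsilon\le\theta\eta$, where the constant $\theta\le1/4$ is fixed in Step 1.

**Step 1: an unavoidable loss.** We claim that, for every continuation of the motion,

$$x(t)\ge X\ \text{ and }\ \zeta(t)\ge-\Lambda X/\ell\quad\Longrightarrow\quad I:=\int_t^{t+\ell}h(x)\ge\theta\eta\ell. \tag{7}$$

Suppose that $I<\theta\eta\ell$. For $0\le s\le\ell$, (5) gives

$$x(t+s)\ge X-\Lambda Xs/\ell-(2\ell+\bar\nu)\theta\eta\ell .$$

By (6), the last term has magnitude at most $X/4$ if $\theta$ is small. Then $x(t+s)\ge X/2$ for $s\le\ell/(4\Lambda)$, so $I\ge\ell h(X/2)/(4\Lambda)\ge c\eta\ell$. Choosing $\theta$ below this $c$ gives a contradiction.

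**Step 2: the velocity that must be kept in hand.** Consider the base demand $d=1-\eta$ on $(T,\infty)$. For any $t\ge T$, form a second demand by changing $d$ to $1-\epsilon$ after time $t+T$. The two motions agree up to time $t$. Along the second,

$$\dot e(t+\ell+s)\le Z+\epsilon s\quad(s\ge0),\qquad Z=\dot e(t)+\eta T+\epsilon\ell-I .$$

If $Z<0$, the error subsequently falls by at least $Z^2/(2\epsilon)$. Therefore $Z\ge-2\sqrt{\epsilon E}$.

Along the base motion, define

$$\psi=\dot e+\psi_0,\qquad\psi_0=\eta T+\epsilon\ell+2\sqrt{\epsilon E}.$$

We have shown that $\psi(t)\ge I\ge0$. Also, $\dot\psi=\eta-h(x)$. By (5) and (7),

$$\psi<\theta\eta\ell\ \text{ and }\ x\ge X\quad\Longrightarrow\quad\dot x<-\Lambda X/\ell. \tag{8}$$

**Step 3: $\psi$ cannot stay small.** Suppose that $\psi<\theta\eta\ell$ on an interval of length $3\ell$ in $[T,\infty)$. On the first third, the mean of $h(x)$ is at most $(1+\theta)\eta<2\eta$. Hence $x\le\Lambda X$ at some time there. By (8), $x\le X$ throughout the last third. On that third $\dot\psi\ge\eta/2$, so $\psi$ increases by at least $\eta\ell/2$, a contradiction.

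Every interval of length $4\ell$ in $[T,\infty)$ therefore has a point in its last three quarters at which $\psi\ge\theta\eta\ell$. Since $\psi\ge0$ and $\dot\psi\le\eta$, the integral of $\psi$ over the interval is at least $\theta^2\eta\ell^2/2$. Because $e$ is bounded, the long-run mean of $\psi$ is $\psi_0$. Consequently,

$$\eta T+\epsilon\ell+2\sqrt{\epsilon E}\ge3\theta_1\eta\ell,\qquad\theta_1=\theta^2/24. \tag{9}$$

**Step 4: choice of scale.** Choose $X$ so that $\ell=C(1+T)$, with $C$ large enough that $X\le X_0$ and $T\le\theta_1\ell$. If $\epsilon\le\theta_1\eta$, then (9) and (6) give $E\ge c\,\ell^{-p}/\epsilon$. Otherwise, $\ell^{-p}/\epsilon\le C\eta\ell^2\le C$. In both cases, Step 0 completes the proof. ∎

*Remark 3.* Steps 1–3 remain valid without the slip constraint if $\Phi$ is extended by $\pm1$, since $h$ stays nonnegative and nondecreasing. Allowing a brush tire to slide therefore does not remove the divergence as $\epsilon\to0$.

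## IV. Robust Preview Controller Design

The controller has three parts. A virtual point mass follows the demand using two acceleration levels. Its switches are converted into a feasible slip reference, in the spirit of input shaping [13] and flatness-based steering [4]. Two feedback loops then reject the perturbations.

Fix $0<\epsilon\le1/2$, and put

$$A=1-\epsilon/2,\qquad\bar\alpha=\Phi^{-1}(A),\qquad x_0=1-\bar\alpha.$$

Then $\bar\alpha\ge3/(4c_2)$ and $x_0\ge\epsilon/(2c_2)$. For a slip reference $\alpha_d$, define

$$\rho_d=\dot\alpha_d+\nu\Phi(\alpha_d),\qquad u_d=\Phi(\alpha_d)+\ddot\alpha_d+\nu\Phi'(\alpha_d)\dot\alpha_d. \tag{10}$$

Call a $C^1$, piecewise $C^2$ reference *feasible* if $|\alpha_d|\le\bar\alpha$ and $|u_d|\le1-\epsilon/4$ for every $\nu\in[0,\bar\nu]$. Feasibility is preserved by $\alpha_d\mapsto-\alpha_d$.

### A. Slip maneuvers

Consider a dip of depth $X$ and half-width $\ell$:

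$$\alpha_d=\bar\alpha-q,\qquad q(t)=X\cos^2\frac{\pi t}{2\ell},\qquad|t|\le\ell. \tag{11}$$

**Lemma 1.** There is a constant $\gamma>0$ such that (11) is feasible whenever $X\in(0,\bar\alpha]\cup\{2\bar\alpha\}$ and

$$B:=\pi^2X/\ell^2\le\gamma\,h(x_0+X).$$

*Proof.* Put $x=x_0+q$. Direct differentiation gives $\ddot q=B(1/2-q/X)$ and $\dot q^2\le Bx$. By Young's inequality and (3), there is a constant $C_0$ with

$$\nu h'(x)|\dot q|\le\frac{h(x)}4+\frac{\nu^2h'(x)^2\dot q^2}{h(x)}\le\frac{h(x)}4+C_0Bx^{n-1}.$$

Therefore

$$1-u_d=h(x)+\ddot q+\nu h'(x)\dot q\ge\tfrac34h(x)+B\left(\tfrac12-\frac qX-C_0x^{n-1}\right).$$

The bracket is at least $-C$. It is negative only if $q>X/4$ or $C_0x^{n-1}>1/4$. In either case $x\ge c(x_0+X)$, so $B\le C\gamma h(x)$. For small $\gamma$, we obtain $1-u_d\ge h(x)/2\ge\epsilon/4$.

If $X\le\bar\alpha$, then $\Phi(\alpha_d)\ge0$, so $u_d\ge-C\sqrt\gamma\ge-1/2$. If $X=2\bar\alpha$, each half of the dip is a translate of the negative of the other half. The lower bound on $u_d$ then follows from the upper bound. ∎

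Set $\ell_0=\pi\sqrt{2/\gamma}$ and $\tau_0=2\ell_0$. Since $h(1)=1$, halves of (11) with $\ell=\ell_0$ give two feasible maneuvers. The *start-up* goes from $0$ to $\bar\alpha$, and the *reversal* goes between $\bar\alpha$ and $-\bar\alpha$.

A brief force reversal is instead replaced by a shallow dip with the same impulse. Put $\beta=2/p=(n-1)/(n+1)$.

**Lemma 2.** There is a constant $\Gamma\ge\tau_0^{1+\beta}$ such that, for each $0<\tau\le\tau_0$, some feasible dip of half-width $\ell(\tau)=\Gamma\tau^{-\beta}$ satisfies

$$\int\big(A-\Phi(\alpha_d)\big)\,dt=2A\tau. \tag{12}$$

*Proof.* Let $I(X)$ be the integral in (12), for $X\le\bar\alpha$ and $\ell=\ell(\tau)$. Its integrand is $h(x_0+q)-h(x_0)\ge c_1q^n/n$. Thus

$$c\,\ell X^n\le I(X)\le2\ell\,h(x_0+X).$$

For large $\Gamma$, we have $I(\bar\alpha)\ge2\tau_0$, so continuity gives a depth $X\le\bar\alpha$ satisfying (12). For this depth, $X\le C(\tau/\ell)^{1/n}$ and $h(x_0+X)\ge A\tau/\ell$. It follows that

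$$\frac{B}{h(x_0+X)}\le C\tau^{-(n-1)/n}\ell^{-(n+1)/n}=C\,\Gamma^{-(n+1)/n}.$$

Lemma 1 applies once $\Gamma$ is large. ∎

### B. Reference generation

Shorter pulses require wider dips, so the virtual point mass must leave enough room around each pulse. For a horizon $H\ge3\tau_0$, set

$$V^2=32\Gamma\tau_0^{1-\beta},\qquad K=V^2+\frac8\epsilon\Big(\frac{2\Gamma}{H}\Big)^p. \tag{13}$$

In particular, $V^2\ge32\tau_0^2$. Let $\hat d$ be measurable, with $|\hat d|\le A-\epsilon/4$ and $\hat d=0$ on $[0,2H]$. The point mass starts at rest at zero and obeys

$$\ddot y=f-\hat d.$$

We take $f=0$ until a time $t_s\in[0,\ell_0]$. This time is chosen so that $A(\ell_0-t_s)$ equals the integral of $\Phi(\alpha_d)$ over the start-up. Afterwards, $f$ alternates between $A$ and $-A$, beginning with $A$. The intervals of constant $f$ after $t_s$ are called *arcs*. On each arc, $\ddot y$ has the sign of $f$ and magnitude in $[\epsilon/4,2]$.

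Let $P(t)$ be the predicted stopping position under the input $-A\operatorname{sgn}\dot y(t)$. The prediction uses the true $\hat d$ on $[t,t+H]$ and the minimum deceleration $\epsilon/4$ afterwards. It is continuous in $t$ and equals $y$ when $\dot y=0$. The switching rule is:

- A positive arc ends at the first time when $\dot y>0$ and either $P=K$ or $\dot y=V$.
- A negative arc ends at the first time when $\dot y<0$ and either $P=-K$ or $\dot y=-V$.

An arc is *short* if its duration is at most $\tau_0$, and *long* otherwise.

**Lemma 3.** The motion is defined for all time, with $|y|\le K$ and $|\dot y|\le V$. The first arc is long. For each short arc of duration $\tau$, we have $H\ge2\ell(\tau)$, and both adjacent arcs last at least $2\ell(\tau)$.

*Proof.* Each arc has one turning point, where $\dot y=0$. For the first arc, this is its start. Suppose a positive arc turns at a height in $[-K,K)$. It ends a finite, positive time later, and meanwhile $y\le P\le K$ and $\dot y\le V$. The true deceleration on the next arc is at least the predicted one, so that arc turns in $(-K,K]$. Induction and symmetry give the bounds. If the turn occurs within time $H$ of the switch, the prediction is exact.

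At an elapsed time $s\le\tau_0$ on the first arc, $\dot y=As<V$ and $P=As^2<K$. That arc is therefore long.

By symmetry, it suffices to consider a short negative arc. On it, $|\dot y|\le2\tau<V$. It thus begins with $P=K$, turns exactly at $K$, and ends with $P=-K$. Throughout the arc, $y\ge K-\tau^2$. The predicted stopping distance at its end is at most $8\tau^2/\epsilon$, so

$$K\le2K-\tau^2\le8\tau^2/\epsilon .$$

This bounds arc durations away from zero, so the motion exists for all time. Together with (13), it also gives $H\ge2\Gamma\tau^{-\beta}=2\ell(\tau)$.

It remains to consider an adjacent arc of duration at most $H$. If it is the first arc, it turns at $0$. If it began with $P=-K$, it turns at $-K$. If it began with $\dot y=-V$, it descends at least $V^2/4$ before turning. In every case, its turning height is at most $K-V^2/4$.

Between that turning point and the short arc, $|\dot y|\le2\tau$, while $y$ changes by at least $V^2/4-\tau_0^2\ge V^2/8$. The adjacent arc therefore lasts at least $V^2/(16\tau)\ge2\ell(\tau)$. ∎

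Since $\ell(\tau)\ge\tau_0$, both neighbors of a short arc are long. We construct $\alpha_d$ as follows:

- Use the start-up on $[0,\ell_0]$.
- Center a reversal at each junction of two long arcs.
- Center the dip of Lemma 2 on each short negative arc, and its negative on each short positive arc.
- Set $\alpha_d=\bar\alpha\operatorname{sgn}f$ elsewhere.

**Lemma 4.** This reference is feasible, and $|\dot\alpha_d|\le C$. Its restriction to $[0,t]$ depends only on $\hat d$ up to time $t+2H-\tau_0/2$. The solution of

$$\ddot z=\Phi(\alpha_d)-\hat d,\qquad z(0)=\dot z(0)=0,$$

satisfies $|z|\le K+C$ and $|\dot z|\le C$.

*Proof.* By Lemma 3, each maneuver window extends at most halfway into a long arc, so the windows do not overlap. Each dip covers its short arc. The pieces join with zero derivative. Lemmas 1 and 2 give feasibility, and $\dot q^2\le Bx\le4\gamma$ gives the derivative bound.

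Every window that has begun by time $t$ is determined by the arcs up to time $t+H/2+\tau_0$. These arcs use $\hat d$ up to time $t+3H/2+\tau_0\le t+2H-\tau_0/2$.

The function $\ddot z-\ddot y=\Phi(\alpha_d)-f$ vanishes outside the windows. Its integral over each window is zero, by the choice of $t_s$, the odd symmetry of a reversal, or (12). Its $L^1$ norm on a window is at most $C$, so $|\dot z-\dot y|\le C$.

Within a dip, $z-y$ varies by at most $8\tau\ell(\tau)\le8\Gamma\tau_0^{1-\beta}$. Within any other window, it also varies by at most $C$. A dip causes no net change in $z-y$, because $\Phi(\alpha_d)-f$ is even about its center and has zero integral. Successive reversals have opposite directions, so their net changes cancel. Hence $|z-y|\le C$, and Lemma 3 completes the proof. ∎

### C. Feedback design

Choose

$$H=\max\{3\tau_0,\ \min(T/2,\epsilon^{-1/2})\},\qquad D=\max(2H-T,0),$$

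and put $J=D+\epsilon H/2$ and $R=80J^2/\epsilon$. Feed the reference generator with

$$\hat d(t)=d(t-D)+w(t-2H), \tag{14}$$

where the correction $w$ is zero at negative times. Define

$$Y=e-z,\qquad Q=\dot Y+\int_{t-D}^td(s)\,ds+\int_{t-2H}^tw(s)\,ds,\qquad S=(\alpha-\alpha_d)+(\rho-\rho_d).$$

With $k=7+2(1+\bar\nu)c_2$, and sat denoting clipping to $[-1,1]$, the control law is

$$u=u_d-kS,\qquad w=-\frac\epsilon4\operatorname{sat}\Big(\frac QJ+2\operatorname{sat}\frac YR\Big). \tag{15}$$

The second formula is a nested saturation law in the sense of Teel [14], applied to a delay-compensated velocity.

**Proposition 3.** Under Assumptions 1–3 with $\delta\le c\epsilon$, the controller (14)–(15) uses preview at most $T$. For every admissible demand, it ensures

$$|u|\le1,\qquad|\alpha|<1,\qquad|\rho|+|\dot e|\le C,\qquad|e|\le C\,\mathcal E(\epsilon,T).$$

*Proof.* We have $|\hat d|\le1-3\epsilon/4=A-\epsilon/4$, and $\hat d=0$ on $[0,2H]$. By Lemma 4, the reference at time $t$ uses $d$ only up to $t+T$, and $w$ only up to $t-\tau_0/2$. The closed loop can therefore be constructed on successive intervals of length $\tau_0/2$.

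Set $\delta_1=\epsilon/(8k)$. We first work on an initial interval on which $|\alpha|<1$ and $|\omega_i|,|\dot\nu|\le\delta_1$.

**Slip loop.** Put $\tilde\alpha=\alpha-\alpha_d$, and write $\Phi(\alpha)-\Phi(\alpha_d)=\varphi\tilde\alpha$ with $0\le\varphi\le c_2$. Equations (1), (10), and (15) give

$$\dot{\tilde\alpha}=-(1+\nu\varphi)\tilde\alpha+S+\omega_1,$$

$$\dot S=-(k-1)S-\big(1+(1+\nu)\varphi\big)\tilde\alpha+\omega_1+\omega_2-\dot\nu\,\Phi(\alpha_d).$$

Both variables start at zero. While $|S|\le\delta_1$, the first equation gives $|\tilde\alpha|\le2\delta_1$. The forcing in the second equation is then at most $(k-2)\delta_1$, so $|S|$ never reaches $\delta_1$. Hence

$$|u|\le1-\epsilon/8,\qquad|\alpha|\le\bar\alpha+2\delta_1<1.$$

Moreover, $\omega:=\varphi\tilde\alpha+\omega_3$ satisfies $|\omega|\le(2c_2+1)\delta_1\le\epsilon/8$.

**Position loop.** We have $\ddot Y=\hat d-d+\omega$. Consequently,

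$$\dot Q=w+\omega,\qquad|\dot Y-Q|\le J.$$

Let $\Sigma=Q/J+2\operatorname{sat}(Y/R)$, which starts at zero. If $1\le|\Sigma|\le2$, then $|\dot Y|\le5J$, and

$$J\frac d{dt}|\Sigma|\le-\frac\epsilon4+\frac\epsilon8+\frac{10J^2}R=0.$$

Thus $|\Sigma|\le1$, and so $|\dot Y|\le4J$. If $Y\ge R$, then $Q\le-J$ and $\dot Y\le0$. The case $Y\le-R$ is symmetric. Therefore $|Y|\le R$.

**Extension to all time.** Since $D\le6\tau_0$ and $H\le3\tau_0+\epsilon^{-1/2}$, we have $J\le C$. The estimates above and Lemma 4 give $1+|\rho|+|\dot e|\le C_*$ for a constant $C_*$. Take $\delta\le\delta_1/(2C_*)$. The estimates then hold as long as $|\alpha|<1$ and $1+|\rho|+|\dot e|<2C_*$, and they keep the state away from both boundaries. They therefore hold for all time.

**Size of the error.** We have $|e|\le K+R+C$. If $H\ge\epsilon^{-1/2}$, then $H^{-p}/\epsilon\le1$, because $p>2$. Otherwise, $H\ge c(1+T)$. In both cases, $K\le C\mathcal E$. Finally, $R\le C(1+D^2/\epsilon)$, and $D=0$ when $T\ge6\tau_0$. Hence $R\le C\mathcal E$. ∎

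*Remark 4.* In the small-angle model, the error of any point between the axles differs from $e$ by at most $|\alpha|+\bar\nu|\dot e|+\bar\nu^2/2$. Proposition 3 therefore bounds the error along the entire wheelbase.

*Remark 5.* This controller is built to attain the worst-case bound. It weaves within its corridor even on a straight road, so it is not a design for ride comfort.

## V. Tracking Limits with Finite and Full Preview

### A. Finite preview

**Theorem 1.** Under Assumptions 1–3, there are constants $c,C>0$, depending only on $n,c_1,c_2,\bar\nu$, such that

$$c\left(1+\frac1{\epsilon(1+T)^p}\right)\le E_\delta(\epsilon,T)\le C\left(1+\frac1{\epsilon(1+T)^p}\right)$$

for all $0<\epsilon\le1/2$, $T\ge0$, and $0\le\delta\le c\epsilon$. Moreover, $E_0(0,T)=\infty$ for every finite $T$.

*Proof.* The two bounds are Propositions 2 and 3. The last statement follows from $E_0(0,T)\ge E_0(\epsilon,T)$ by letting $\epsilon\to0$. ∎

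*Remark 6.* The physical error is $L\sigma E_\delta$. Without preview, it is of order $L\sigma/\epsilon$. To keep it of order $L\sigma$ as $\epsilon\to0$, a preview of order $\epsilon^{-1/p}$ is necessary and sufficient. Here $p=4$ for a brush tire and $p=6$ for a parabolic peak.

*Remark 7.* The tolerated perturbation level also has the best possible order. If $\delta\ge2\epsilon$, the choices $d=1-\epsilon$ and $\omega_3=-2\epsilon$ force $\ddot e\le-\epsilon$.

### B. Full preview

The failure at zero reserve is caused by missing information. When the whole path is known, two applications of a nonlinear smoothing operator yield a feasible motion. The operator selects the bounded solution of a saddle-type equation, as in stable inversion [15].

**Theorem 2.** Let Assumptions 1 and 2 hold, with constant $\nu\le\bar\nu$ and $\omega_i=0$. There is a constant $N$, depending only on $n,c_1,c_2,\bar\nu$, with the following property. For every measurable $d:\mathbb R\to[-1,1]$, the equations

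$$\Phi(\alpha_1)-N\ddot\alpha_1=d,\qquad\Phi(\alpha_2)-N\ddot\alpha_2=\Phi(\alpha_1) \tag{16}$$

have unique solutions on $\mathbb R$ with values in $[-1,1]$. Set $\alpha=\alpha_2$ and $e=N(\alpha_1+\alpha_2)$, and obtain $\rho,u$ from (10) with $\alpha_d=\alpha_2$. This is a motion of (1) on $\mathbb R$, and

$$|u|\le1,\qquad|\alpha|\le\Phi^{-1}(\|d\|_\infty),\qquad|e|\le2N\,\Phi^{-1}(\|d\|_\infty).$$

*Proof.* Extend $\Phi$ to a continuous, strictly increasing function on $\mathbb R$. On a bounded interval with zero boundary values, each equation is solved by minimizing a coercive convex functional. The maximum principle bounds the solution by $\Phi^{-1}(\|d\|_\infty)$. Letting the interval exhaust $\mathbb R$ and applying the Arzelà–Ascoli theorem gives existence. The absolute difference of two bounded solutions is convex, hence constant, and the equation forces it to vanish.

Adding the equations in (16) gives $\ddot e=\Phi(\alpha)-d$. It remains to bound $u$.

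Put $x_i=1-\alpha_i\in[0,2]$, and let primes on these functions denote derivatives in $s=t/\sqrt N$. Then

$$x_1''=h(x_1)-(1-d),\qquad x_2''=h(x_2)-h(x_1).$$

In particular, $x_i''\le h(x_i)$. Starting at any $s_0$, move in the direction in which $x_i$ decreases. While it decreases, $x_i''\le h(x_i(s_0))$. Since $x_i$ cannot become negative,

$$(x_i')^2\le2x_ih(x_i). \tag{17}$$

Fix $s_0$ with $X=x_1(s_0)>0$. By (3) and (17), $x_1\ge X/2$ on $|s-s_0|\le\ell$, where $\ell=cX^{-(n-1)/2}$. On this interval, define

$$g(s)=\theta X\left(1-\frac{(s-s_0)^2}{\ell^2}\right).$$

For a sufficiently small constant $\theta>0$,

$$h(g)-g''\le C\theta X^n\le h(X/2)\le h(x_2)-x_2''.$$

At the endpoints, $g=0\le x_2$. Wherever $g-x_2$ is positive, it is convex. Hence $g\le x_2$, and in particular $x_2(s_0)\ge\theta X$. It follows that $h(x_1)\le Ch(x_2)$ everywhere.

Using (3) and (17) once more,

$$1-u=h(x_2)+\frac{x_2''}{N}+\frac{\nu h'(x_2)x_2'}{\sqrt N}\ge h(x_2)\left(1-\frac CN-\frac C{\sqrt N}\right)\ge0$$

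for large $N$. Replacing $d$ by $-d$ gives $u\ge-1$. ∎

*Remark 8.* This motion vanishes on a straight road, and its rear force never exceeds the peak demand of the path. Theorem 2 is a feasibility result: the construction determines the state at every time, including any chosen initial time.

## VI. Conclusion

For the balanced small-angle bicycle model with a smooth rear force peak, the optimal worst-case tracking error has order $L\sigma[1+\epsilon^{-1}(1+T)^{-p}]$. The exponent depends only on the flatness of the peak. The bound is attained under longitudinal motion and model errors of normalized size proportional to the reserve. At constant speed, a fully known path can use all of the grip with error $O(L\sigma)$, whereas no finite preview can guarantee a bounded error at that limit.

The constants have not been optimized, and no simulations or experiments are reported. Steering-rate limits, other dynamic indices, and grip imbalances much larger than the reserve are outside these results.
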